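# Is the capital game zero-sum? Nash allocations under Value-at-Risk, with and without seniority

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Nash allocations of Ararat and Feinstein, each bank holds the least capital that passes its own risk test, given the capital of the others. We ask what kind of game this is in a clearing network. We consider Value-at-Risk tests on finitely many equally likely scenarios, with part of every class of debt owed to society. Under Eisenberg-Noe clearing, the Nash allocation is a linear image of the value of a two-player zero-sum discounted turn-based stochastic game. Conversely, at any fixed positive Value-at-Risk level, every such game is encoded by a Nash allocation. Both reductions are strongly polynomial. With seniority classes, the zero-sum representation persists while an explicit index $\kappa$ of interbank holdings is below one. This threshold is sharp for every fixed pattern of holdings, provided that the required recovery rate lies strictly between the banks' share of the senior class and one. Nash allocations are unique and computable in strongly polynomial time if $\kappa<1$, can be multiple if $\kappa\ge1$, and are PPAD-complete to approximate if $\kappa>1$.

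## 1 Introduction

A systemic risk measure says which capital vectors make a financial system acceptable (Chen et al., 2013; Feinstein et al., 2017). A regulator must still choose one of them. Ararat and Feinstein (2025) let the banks make this choice in a game. Each bank is tested on its own payments to society, and each holds the least capital that passes. Since capital at a debtor protects its creditors, the requirements are coupled. An equilibrium is called a *Nash allocation*.

The definition does not reveal how much strategic complexity this game contains. There are two natural benchmarks:

- **Zero-sum games:** Two-player zero-sum stochastic games have a unique value, which is the fixed point of a monotone operator.
- **General games:** Many-player games can have several equilibria, and finding one is typically PPAD-complete.

The capital game has many players and decreasing best responses, so it appears to be of the second kind. We ask which kind it really is, and find that the answer depends on who holds which class of debt. Throughout, the test is Value-at-Risk on finitely many equally likely scenarios, and society holds part of every class. Level zero gives the worst-case test, which is coherent.

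We make three contributions. First, we show that **Nash allocations are values of zero-sum games** in Eisenberg-Noe networks, and more generally whenever the index $\kappa$ in (2.2) is below one (Theorem 3.1). The allocation is then unique and is the cheapest way to pass all the bank-level tests. It can be computed exactly in strongly polynomial time when $\kappa$ is bounded away from one.

Second, we prove that **every discounted turn-based stochastic game is encoded by a Nash allocation** in an Eisenberg-Noe network, at any fixed positive Value-at-Risk level (Theorem 4.1). The worst-case test with a required recovery rate below one corresponds in the same way to Markov decision processes.

Third, we show that **seniority ends the zero-sum structure at $\kappa=1$** (Theorem 5.1). Fix any pattern of holdings with $\kappa>1$, and a required recovery rate strictly between the banks' share of the senior class and one. Then finding an approximate Nash allocation is PPAD-complete, even with constantly many scenarios and constant accuracy.

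Section 1.1 reviews related work and Section 2 sets up the model. Sections 3 and 4 give the two directions of the correspondence with zero-sum games. Section 5 treats the seniority threshold, and Section 6 concludes.

### 1.1 Literature Review

The closest work is Ararat and Feinstein (2025). For Eisenberg and Noe (2001) clearing and coherent risk measures, they find a Nash allocation by convex programming (their Theorem 4.4). They prove uniqueness for deterministic shocks, and when each of the $N$ banks owes society more than the fraction $(N-2)/(N-1)$ of its debt. They do not treat Value-at-Risk or seniority, both of which remove convexity. AlAli and Ararat (2024) apply Value-at-Risk to the system as a whole and compute it by mixed-integer programming.

Our change of variables is suggested by the transfer inequality in Proposition 4.1 of Ararat and Feinstein (2025). It is also a nonlinear relative of the least-element theory of complementarity problems (Mangasarian, 1976; Cottle and Pang, 1978). Rescaling a terminating decision process into a discounted one goes back to Veinott (1969).

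Stochastic games are due to Shapley (1953), and their main turn-based variants are polynomially equivalent (Andersson and Miltersen, 2009). Algorithms for them have recently advanced. OpenAI (2026) gives a quasipolynomial algorithm for the mean-payoff variant, and the preprint arXiv:2612.28612 announces polynomial-time approximation for concurrent games. Our proofs use neither result. Theorem 3.1 transfers any exact algorithm for discounted turn-based games to Nash allocations. Theorem 4.1 should be read as an equivalence rather than as evidence of intractability.

Clearing with seniority follows Elsinger (2009); see Besting et al. (2026) for algorithms. PPAD-hardness is known for clearing with credit default swaps (Schuldenzucker et al., 2017), and Hoefer and Wilhelmi (2022) study games in which banks choose their payments. In our model, clearing is a contraction and banks choose only capital. Section 5 passes through network games with truncated linear best responses; see Bayer et al. (2021) for uniqueness in such games and Papadimitriou and Peng (2021) for hardness of related public goods games. We reduce from the Pure-Circuit problem of Deligkas et al. (2022). Chains of relay players are also used for sharp complexity thresholds in Cournot games by Hajiaghayi and Mahdavi (2026).

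## 2 Background and Notation

Write $[N]=\{1,\dots,N\}$ and compare vectors componentwise. We repeatedly use the *comparison principle*: if $F$ is an increasing contraction with fixed point $u^*$, then $u\le F(u)$ implies $u\le u^*$, and $u\ge F(u)$ implies $u\ge u^*$. In computational statements, all data are rational. An algorithm is *strongly polynomial* if it uses a number of arithmetic operations polynomial in the dimensions of the input, on numbers of polynomial length.

### 2.1 Clearing Networks

There are $N$ banks, and node $0$ is society. The debt of bank $i$ has $L$ classes, ordered from senior to junior, with face values $b_i^1,\dots,b_i^L>0$. Put $B_i^l=b_i^1+\dots+b_i^l$, $B_i^0=0$ and $\bar p_i=B_i^L$. Node $j$ holds the fraction $\pi_{ij}^l\ge0$ of class $l$, where $\sum_{j=0}^N\pi_{ij}^l=1$, $\pi_{ii}^l=0$ and $\pi_{i0}^l>0$. With total assets $t\in\mathbb R$, bank $i$ pays node $j$ the amount
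$$d_{ij}(t)=\sum_{l\in[L]}\pi_{ij}^l\min\{(t-B_i^{l-1})^+,\,b_i^l\}.$$
Its nominal obligation to $j$ is $\bar p_{ij}=d_{ij}(\bar p_i)$. Given external assets $x\in\mathbb R^N$, the total assets $a(x)$ solve
$$a_j=x_j+\sum_{k\in[N]}d_{kj}(a_k),\qquad j\in[N].\tag{2.1}$$
The right side is an increasing $\ell^1$-contraction with modulus $\bar\beta=1-\min_{i,l}\pi_{i0}^l$, so $a(x)$ is unique.

We call the case $L=1$ an *Eisenberg-Noe network*, and then write $\pi=(\pi_{ij})_{i,j\in[N]}$. For $x\ge0$, its usual clearing vector is $a(x)\wedge\bar p$. In general, define
$$\hat\pi_{ij}=\max_{l\in[L]}\pi_{ij}^l\quad(i,j\in[N]),\qquad \kappa=\max_{i\in[N]}\sum_{j\in[N]}\hat\pi_{ij}.\tag{2.2}$$
Thus each creditor bank is counted with its largest share of any one class. Every Eisenberg-Noe network has $\kappa=1-\min_i\pi_{i0}<1$.

### 2.2 Nash Allocations

A shock $X$ consists of $K$ equally likely scenarios $X(\omega)\in\mathbb R^N$, $\omega\in[K]$. Fix a required recovery rate $\gamma\in(0,1]$ and a level $\alpha\in[0,1)$. Bank $i$ is *acceptable* under a capital vector $m$ if
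$$\mathrm{VaR}_\alpha\big(d_{i0}(a_i(X+m))-\gamma\bar p_{i0}\big)\le0,$$
where $\mathrm{VaR}_\alpha(Y)\le0$ means $\mathbb P\{Y<0\}\le\alpha$.

Let $a_i^*$ be the least $t$ with $d_{i0}(t)\ge\gamma\bar p_{i0}$. If $L=1$, then $a_i^*=\gamma\bar p_i$. Bank $i$ *passes* a scenario if $a_i\ge a_i^*$ and *fails* it otherwise. It is therefore acceptable if and only if it fails at most $\nu=\lfloor\alpha K\rfloor$ scenarios. External assets after the capital injection must be nonnegative, which gives the floor $\ell_i=-\min_\omega X_i(\omega)$.

**Definition 2.1.** The best response of bank $i$ is
$$\phi_i(m)=\inf\{y\ge\ell_i\mid i\text{ is acceptable under }(y,m_{-i})\}.$$
A **Nash allocation** is a fixed point of $\phi$. An **$\varepsilon$-Nash allocation** is a vector $m$ with $\|m-\phi(m)\|_\infty\le\varepsilon$.

For $L=1$, this is the definition of Ararat and Feinstein (2025) with their Eisenberg-Noe decomposition, applied to Value-at-Risk. Under a Nash allocation, society's total receipts fall short of $\gamma\sum_i\bar p_{i0}$ with probability at most $N\alpha$.

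To describe $\phi$, fix $i$, $\omega$ and $m$. Hold bank $i$ at its threshold and let the other banks clear:
$$q_i=a_i^*,\qquad q_j=X_j(\omega)+m_j+\sum_kd_{kj}(q_k)\quad(j\ne i).\tag{2.3}$$
Put $\psi_i^\omega(m)=a_i^*-X_i(\omega)-\sum_kd_{ki}(q_k)$, which does not depend on $m_i$. Let $Q$ denote the $(\nu+1)$-th largest of $K$ numbers.

**Lemma 2.2.** *The numbers $a_i(X(\omega)+m)-a_i^*$ and $m_i-\psi_i^\omega(m)$ have the same sign. Consequently:*

1. *$\phi_i(m)=\max\{\ell_i,\ Q(\psi_i^1(m),\dots,\psi_i^K(m))\}$.*
2. *$\phi$ is decreasing and Lipschitz with values in $[\ell,\ell+\bar p]$, and a Nash allocation exists.*
3. *A vector $m\ge\ell$ is a Nash allocation if each bank has $a_i<a_i^*$ in at most $\nu$ scenarios and $a_i\le a_i^*$ in at least $\nu+1$ scenarios.*

*Proof.* If $m_i\ge\psi_i^\omega(m)$, then $q$ is a subsolution of (2.1). Hence $a\ge q$, and
$$a_i-a_i^*\ge X_i(\omega)+m_i+\sum_kd_{ki}(q_k)-a_i^*=m_i-\psi_i^\omega(m).$$
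If $m_i\le\psi_i^\omega(m)$, the inequalities reverse. This proves the sign claim, and with it parts 1 and 3.

The solution $q$ is increasing in $m$ and Lipschitz in $\ell^1$ with constant $1/(1-\bar\beta)$. Also $\psi_i^\omega\le\bar p_i+\ell_i$. Part 2 now follows from Brouwer's theorem. ∎

### 2.3 Zero-Sum Stochastic Games

By a *zero-sum game* we mean a discounted turn-based stochastic game. It has finitely many states, each owned by Max or Min, and a discount factor $\lambda\in(0,1)$. State $i$ has its own finite nonempty set $E_i$ of actions. Action $e$ has a reward $c_e$ and a distribution $P_e$ for the next state. The *value* $V$ is the unique solution of
$$V_i=\max_{e\in E_i}(c_e+\lambda P_eV)\ \text{ at Max states},\qquad V_i=\min_{e\in E_i}(c_e+\lambda P_eV)\ \text{ at Min states}.\tag{2.4}$$
The right side is an increasing contraction in the maximum norm. If Max owns every state, the game is a *Markov decision process*.

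**Proposition 2.3** (Hansen et al., 2013). *For a game with $n$ states and $M$ actions, strategy iteration ends after $O\big(\frac M{1-\lambda}\log\frac n{1-\lambda}\big)$ iterations. In particular, $V$ can be computed with a number of arithmetic operations polynomial in $M$ and $1/(1-\lambda)$, on numbers of polynomial length.*

## 3 Nash Allocations as Values of Zero-Sum Games

Suppose that $\kappa<1$, and write capital as $m=(I-\hat\pi^\top)s$. In an Eisenberg-Noe network, $s_i$ is the amount of injected capital that would flow through bank $i$ if every bank passed on all it received. Although $\phi$ is decreasing in $m$, the equilibrium condition becomes an increasing fixed point equation in $s$.

**Theorem 3.1.** *Suppose that $\kappa<1$.*

1. *There is a unique Nash allocation $r$. It is the unique minimizer of $\sum_im_i$ over all $m\ge\ell$ under which every bank is acceptable.*
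2. *In strongly polynomial time one can construct numbers $\chi_i>0$ and a zero-sum game whose states include $[N]$, such that*
$$r=(I-\hat\pi^\top)(\chi_iV_i)_{i\in[N]},\qquad 1-\lambda=\frac{(1-\kappa)^2}{4N^2(K+2)}.$$
3. *If $L=1$ and $\alpha=0$, the game can be taken to be a Markov decision process.*

*Proof.* We rewrite $m=\phi(m)$ in the form (2.4).

**Change of variables.** For $\hat\pi_{kj}>0$, define
$$g_{kj}(s_k,w_k)=s_k-d_{kj}(s_k-w_k)/\hat\pi_{kj}.$$
Terms with $\hat\pi_{kj}=0$ are omitted below. Consider the system
$$\begin{aligned}
s_i&=\max\Big\{\ell_i+\sum_k\hat\pi_{ki}s_k,\ Q(t_i^1,\dots,t_i^K)\Big\},\\
t_i^\omega&=a_i^*-X_i(\omega)+\sum_k\hat\pi_{ki}\,g_{ki}(s_k,w_k^{i\omega}),\\
w_j^{i\omega}&=-X_j(\omega)+\sum_k\hat\pi_{kj}\,g_{kj}(s_k,w_k^{i\omega})\quad(j\ne i),\qquad w_i^{i\omega}=s_i-a_i^*.
\end{aligned}\tag{3.1}$$
Fix $s$ and let $m=(I-\hat\pi^\top)s$. The last line is (2.3) written in terms of $w^{i\omega}=s-q$. The second line then says that $t_i^\omega=\psi_i^\omega(m)+(\hat\pi^\top s)_i$. By Lemma 2.2, the first line is $m_i=\phi_i(m)$. Solutions of (3.1) thus correspond bijectively to Nash allocations.

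**Reduction to maxima and minima.** Fix $k,j$, and let $D^l$ be the affine function that agrees with $d_{kj}$ on $[B_k^{l-1},B_k^l]$. Then
$$d_{kj}(t)=\max\Big\{0,\ \max_{l\in[L]}\min\big\{D^l(t),\ d_{kj}(B_k^l),\ d_{kj}(B_k^{l-1})+\hat\pi_{kj}(t-B_k^{l-1})\big\}\Big\}.\tag{3.2}$$
Indeed, $d_{kj}$ is increasing and $\hat\pi_{kj}$-Lipschitz. So the $l$-th minimum is at most $d_{kj}$ everywhere and equals it on $[B_k^{l-1},B_k^l]$. The last minimum also equals it for $t\ge\bar p_k$, and the term $0$ does for $t\le0$.

All slopes in (3.2) lie in $[0,\hat\pi_{kj}]$. Hence $g_{kj}$ is a minimum of maxima of expressions of the form "constant plus convex combination of $s_k$ and $w_k$".

Next, let $o_i^{\omega,f}$ be the $(f+1)$-th largest of $t_i^1,\dots,t_i^\omega$, for $0\le f\le\min\{\nu,\omega-1\}$. Then $Q(t_i^1,\dots,t_i^K)=o_i^{K,\nu}$, and insertion into a sorted list gives
$$o_i^{\omega,f}=\max\big\{o_i^{\omega-1,f},\ \min\{t_i^\omega,\ o_i^{\omega-1,f-1}\}\big\},$$
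where undefined terms are dropped.

Give each maximum and minimum above its own unknown. We obtain a system of polynomial size in which every unknown is a maximum or a minimum of one or more affine expressions with nonnegative coefficients.

**Discounting.** Attach $s_i$, $t_i^\omega$ and their sorting unknowns to bank $i$. Attach $w_j^{i\omega}$ to bank $j$, and the unknowns that evaluate $g_{kj}$ to bank $k$. Each expression defining an unknown attached to $j$ is then of one of two types:

- *local:* a constant plus a convex combination of unknowns attached to $j$;
- *upstream:* a constant plus $\sum_k\hat\pi_{kj}u_k$, with each $u_k$ attached to $k$.

Local dependencies run only forward in the order $g,w,s,o,t$, and they decrease $\omega$ within the sorting recursion. So they are acyclic, and their chains have length at most $H=2K+4$. Let $h(u)$ be the length of the longest such chain starting at $u$.

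Put $v=(I-\hat\pi^\top)^{-1}\mathbf 1$ and $\eta=(1-\kappa)/N$. Summing the coordinates of $v=\mathbf 1+\hat\pi^\top v$ shows that $1\le v_j\le1/\eta$. Divide each unknown $u$ attached to $j$ by $v_j(1+\eta h(u)/H)$. After this rescaling, the coefficients of a local expression sum to at most $1-\eta/(2H)$. Those of an upstream expression sum to at most
$$(1+\eta)\frac{v_j-1}{v_j}\le1-\eta^2.$$
Both bounds are at most $\lambda=1-\eta^2/(2H)$. Send the missing probability to an absorbing state with zero reward. The system is now of the form (2.4). This proves uniqueness and part 2, with $\chi_i$ the divisor of $s_i$.

**Minimality.** If $m\ge\ell$ and every bank is acceptable, then $m\ge\phi(m)$. The associated unknowns satisfy the system with "$\ge$" in the first line of (3.1) and equality elsewhere. By comparison, $s\ge s^*=(I-\hat\pi^\top)^{-1}r$. Since
$$\sum_im_i=\sum_k\Big(1-\sum_{j\in[N]}\hat\pi_{kj}\Big)s_k$$
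has positive coefficients, $\sum_im_i\ge\sum_ir_i$, with equality only if $m=r$.

**The one-player case.** If $\alpha=0$, then $Q$ is a maximum. If also $L=1$, the only remaining minimum is in $g_{kj}=\min\{s_k,\max\{w_k,s_k-\bar p_k\}\}$. At the solution, $r\ge\ell$ gives $q\ge0$, so $w_k\le s_k$. Deleting the option $s_k$ therefore leaves the value unchanged. ∎

The game has a simple reading. Max is a supervisor who proposes scenarios for testing a bank, and Min may veto $\nu$ of them. Chance then moves the test from the bank to one of its debtors.

Combining Theorem 3.1 with Proposition 2.3 gives an exact algorithm.

**Corollary 3.2.** *If $\kappa<1$, the Nash allocation can be computed with a number of arithmetic operations polynomial in $N$, $K$, $L$ and $1/(1-\kappa)$, on numbers of polynomial length.*

**Remark 3.3.** A single Value-at-Risk test for the whole system behaves differently. With $\gamma=1$ and no interbank debt, it asks to minimize $\sum_im_i$ subject to $\mathbb P\{X+m\ge\bar p\}\ge1-\alpha$. With $\alpha$ in the input, this is NP-hard for equally likely scenarios (Luedtke et al., 2010). Corollary 3.2 shows that $N$ bank-level chance constraints are tractable when $\kappa$ is bounded away from one, even though contagion couples them.

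## 4 Zero-Sum Games as Nash Allocations

The games of Section 3 look special, since all moves between banks follow one fixed matrix. We now show that they are fully general. A scenario can select any transition probabilities through its set of solvent banks.

**Theorem 4.1.** *Fix rational $\alpha\in[0,1)$ and $\gamma\in(0,1]$ with $(\alpha,\gamma)\ne(0,1)$. Let a zero-sum game be given, which must be a Markov decision process if $\alpha=0$. In strongly polynomial time one can construct an Eisenberg-Noe network and a shock such that the value of the game is obtained from the Nash allocation by solving a linear system.*

*Proof.* **Normal form.** We may assume that there are weights $\mu_j>0$ such that each action $e\in E_i$ has a set $S_e$ of states with
$$i\notin S_e,\qquad P_e(j)=\mu_j\mathbb 1_{\{j\in S_e\}}.$$
To arrange this, create a copy $(e,j,b)$ of state $j$, with weight $P_e(j)$, for each action $e$ with $P_e(j)>0$ and each layer $b\in\{0,1\}$. Keep the original states in layer $0$, with weight $1$. From layer $b$, let a copy of action $e$ lead to $(e,j,1-b)$ with probability $P_e(j)$. By (2.4), every copy has the value of its original.

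Rename the states $[N]$ and scale the rewards so that $|c_e|\le1-\lambda$. Then $\|V\|_\infty\le1$.

**The network.** Take one bank per state, with
$$\bar p_{ij}=\lambda\mu_i\mu_j\quad(i\ne j),\qquad \bar p_{i0}=(1-\lambda)\mu_i.$$
We first use an auxiliary recovery rate $\gamma_0\ge\gamma$. If $\alpha>0$, put $\delta=\min_j\pi_{j0}/10$ and $\gamma_0=1$. If $\alpha=0$, put $\delta=\min\{\min_j\pi_{j0}/10,\,(1-\gamma)/5\}$ and $\gamma_0=1-5\delta$. We will choose $X$, without using $V$, so that
$$r_j=\delta\bar p_j\,((I-\pi)V)_j\tag{4.1}$$
is a Nash allocation. It is then the only one by Theorem 3.1, and it determines $V$. Note that $|r_j|\le2\delta\bar p_j$.

Write $y_j=(X_j+r_j)/\bar p_j$ in a given scenario. Since obligations between banks are symmetric, if $y\ge0$ then the repaid fractions $z_j=\min\{1,a_j/\bar p_j\}$ satisfy
$$z=\mathbf 1\wedge(y+\pi z),\qquad a_j/\bar p_j=(y+\pi z)_j.\tag{4.2}$$

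**One scenario per action.** Fix $e\in E_i$, and call the banks outside $S_e\cup\{i\}$ *bystanders*. Let $z^e$ equal $1$ on $S_e$, $\gamma_0-\delta c_e$ at $i$, and $1-3\delta$ at the bystanders. Define
$$X_j(e)=2\bar p_j\quad(j\in S_e),\qquad X_j(e)=\bar p_j((I-\pi)z^e)_j\quad(j\notin S_e).$$
Let $W$ equal $V$ on $S_e$ and the constant $\lambda P_eV$ elsewhere. For $j\notin S_e$, using $\sum_{k\in S_e}\mu_k=1$,
$$\bar p_j((I-\pi)W)_j=\mu_j\Big[(1-\lambda)W_j+\lambda\sum_{k\in S_e}\mu_k(W_j-V_k)\Big]=0.$$
Hence $\tilde z=z^e+\delta(V-W)$ equals $1$ on $S_e$ and satisfies $\tilde z=y+\pi\tilde z$ off $S_e$. At the bystanders, $\tilde z_j\in[1-5\delta,1-\delta]$. At bank $i$,
$$\tilde z_i=\gamma_0+\delta\Delta_e,\qquad \Delta_e=V_i-c_e-\lambda P_eV\in[-2,2].$$
All entries of $\tilde z$ lie in $[1-7\delta,1+2\delta]$. So $y_j\ge\pi_{j0}-9\delta>0$ off $S_e$, while $y_j>1$ on $S_e$.

If $\tilde z_i\le1$, then $\tilde z$ solves (4.2). Otherwise $\gamma_0=1$, $\Delta_e>0$, and $\tilde z$ is a supersolution. In that case $z\le\tilde z$, so the bystanders default. Moreover $z_i=1$, for otherwise $z$ would solve the same nonsingular linear system as $\tilde z$. In every case:

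- the banks in $S_e$ pass;
- the bystanders fail if $\alpha>0$ and pass if $\alpha=0$;
- bank $i$ passes if and only if $\Delta_e\ge0$, and $a_i=a_i^*$ if $\Delta_e=0$.

By (2.4), $\Delta_e\ge0$ at Max states and $\Delta_e\le0$ at Min states. Every state has an action with $\Delta_e=0$. If $\alpha=0$, Lemma 2.2(3) now shows that $r$ is a Nash allocation.

**Setting the number of failures.** Suppose that $\alpha>0$, and let $M$ be the number of actions. Put $K=M\lceil1/\min\{\alpha,1-\alpha\}\rceil$, so that $M\le\nu\le K-M$. Let $f_j\le M$ be the number of actions for which $j$ is a bystander, increased by $|E_j|-1$ if $j$ is a Min state.

Add $K-M$ scenarios. Set $X_j=\bar p_{j0}/2$ in the first $\nu-f_j$ of them. There $0<y_j<\pi_{j0}$, so $j$ fails. Set $X_j=2\bar p_j$ in the others, so that $j$ passes.

A Max bank now fails exactly $\nu$ scenarios and has $a_j=a_j^*$ in at least one more. A Min bank fails $\nu+1-|E_j|$ scenarios outside $E_j$. It has $a_j\le a_j^*$ throughout $E_j$, with equality at least once. Lemma 2.2(3) applies again.

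**Lowering the recovery rate to $\gamma$.** Replace each bank $j$ by two banks, $j$ and $j'$. Bank $j$ keeps the shock $X_j$ and has total debt $\gamma_0\bar p_j/\gamma\ge\bar p_j$. It owes the fraction $\pi_{j0}/2$ of this to society and the rest to $j'$. Bank $j'$ has no external assets. It owes $\bar p_{jk}$ to each $k\in[N]$ and $\bar p_{j0}/2$ to society.

If $j'$ has zero capital and $j$ has assets $t\ge0$, then $j'$ pays $\pi_{jk}\min\{t,\bar p_j\}$ to $k$. The unprimed banks therefore have the same assets as before. At recovery rate $\gamma$, they also have the same thresholds $\gamma_0\bar p_j$. Bank $j'$ passes whenever $j$ does, so it is acceptable at its floor $0$. Hence $(r,0)$ is the Nash allocation of the new network. ∎

**Corollary 4.2.** *For fixed rational $\alpha\in(0,1)$ and $\gamma\in(0,1]$, computing Nash allocations in Eisenberg-Noe networks and computing values of zero-sum games are equivalent under strongly polynomial reductions. For $\alpha=0$ and $\gamma<1$, the same holds with Markov decision processes.*

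**Example 4.3.** Let each of three banks owe $100$ to each other bank and $100$ to society. Take $\gamma=1$, $\alpha=5\%$ and $K=40$, so that each bank may default twice. In 35 scenarios, $X=(400,400,400)$. The table lists the other five, with the total assets under $r=(12,-4,4)$. A dash marks a bank with $X_j=400$, which is solvent.

| $X$ | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| $(95,400,75)$ | $300$ | – | $279$ |
| $(101,73,400)$ | $302\frac23$ | $269$ | – |
| $(400,107,71)$ | – | $294$ | $273$ |
| $(70,110,400)$ | $282$ | $300$ | – |
| $(73,400,101)$ | $285$ | – | $300$ |

Each bank defaults twice and is exactly solvent once, so $r$ is the Nash allocation. The vector $(I-\pi^\top)^{-1}r=(18,6,12)$ is the value of the game
$$V_1=\max\{15+\tfrac12V_2,\ 9+\tfrac12V_3\},\qquad V_2=\min\{3+\tfrac12V_1,\ \tfrac12V_3\},\qquad V_3=9+\tfrac12V_2,$$
whose five actions correspond to the five rows.

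## 5 The Seniority Threshold

We now show that the condition $\kappa<1$ is sharp for every way of distributing the classes among creditors.

A *pattern* is a nonnegative rational $L\times n$ matrix $\Theta$ with no zero column and all row sums below one. Each column lists one creditor's shares of the $L$ classes. A network *has pattern* $\Theta$ if the bank creditors $j$ of each bank $i$ can be given distinct labels $\sigma\in[n]$ such that $\pi_{ij}^l=\Theta_{l\sigma}$ for all $l$. Put
$$\theta_\sigma=\max_l\Theta_{l\sigma},\qquad \kappa(\Theta)=\sum_\sigma\theta_\sigma,\qquad \beta=\sum_\sigma\Theta_{1\sigma}.$$
Such a network has $\kappa\le\kappa(\Theta)$, and banks hold at most the fraction $\beta$ of any senior class.

**Theorem 5.1.** *Fix a pattern $\Theta$ and rational numbers $\alpha\in[0,1)$ and $\gamma\in(\beta,1)$. Consider networks with pattern $\Theta$.*

1. *If $\kappa(\Theta)<1$, the Nash allocation is unique and computable in strongly polynomial time.*
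2. *If $\kappa(\Theta)=1$, an $\varepsilon$-Nash allocation is computable in time polynomial in the input length and $\sum_i\bar p_i/\varepsilon$.*
3. *If $\kappa(\Theta)\ge1$, some network with $4n$ banks has more than one Nash allocation for some shock.*
4. *If $\kappa(\Theta)>1$, there are constants $K$ and $\varepsilon>0$ such that finding an $\varepsilon$-Nash allocation is PPAD-complete, even with $K$ scenarios and all $\bar p_i\in[1,2]$.*

**Example 5.2.** Suppose that one bank holds the fraction $\theta<0.95$ of a debtor's senior class and another bank holds the same fraction of its junior class. Take $\gamma=95\%$. Here $\kappa(\Theta)=2\theta$, so the transition occurs at $\theta=1/2$. If a single bank holds both positions, then $\kappa(\Theta)=\theta$ and there is no transition.

### 5.1 Isolating Direct Exposures

A *wiring* is a directed graph whose arcs carry labels in $[n]$, subject to two conditions:

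- The arcs leaving any node have distinct labels, and so do the arcs entering it.
- Ignoring directions, there are no loops, parallel edges or triangles.

An arc $j\to i$ means that $j$ owes $i$. Its label is denoted $\sigma(j,i)$.

**Lemma 5.3.** *In the setting of Theorem 5.1, there are constants $h>0$ and $K$ with the following property. Given a wiring on $[N]$ and $c\in[0,h]^N$, one can construct in polynomial time a network with pattern $\Theta$ and all $\bar p_i\in[1,2]$, together with a shock on $K$ scenarios. For $0\le\varepsilon\le h/(n+1)$, its $\varepsilon$-Nash allocations are exactly the solutions of*
$$\Big|m_i-\Big(c_i-\sum_{j\to i}\theta_{\sigma(j,i)}m_j\Big)^+\Big|\le\varepsilon,\qquad i\in[N].\tag{5.1}$$

*Proof.* **The network.** Choose a rational $\delta>0$ with
$$\beta+(L+n)\delta\le\gamma,\qquad \gamma+\frac{L\delta}{1-\beta}\le1-\delta,$$
and put $h=\delta/4$. Give every senior class the face value $1$ and every other class the face value $\delta$. Assign the holdings according to the wiring, with society holding the rest.

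Since $\pi_{i0}^1\ge1-\beta$, we have $a_i^*=\gamma\bar p_{i0}/\pi_{i0}^1\in[\gamma,1-\delta]$. Since incoming labels are distinct, the nominal interbank assets $A_i=\sum_j\bar p_{ji}$ are at most $\beta+L\delta$. Hence
$$a_i^*-A_i\ge n\delta.\tag{5.2}$$
For each label $\sigma$, pick a class $l$ with $\Theta_{l\sigma}=\theta_\sigma$ and put $t_\sigma=1+(l-\frac32)\delta$. The payment along an arc labelled $\sigma$ has slope $\theta_\sigma$ on $[t_\sigma-2h,t_\sigma+2h]$.

**The scenarios.** Greedily colour the banks with $C=(2n+1)^3$ colours so that banks of equal colour are at undirected distance at least $4$. Call a bank *rich* in a scenario if its shock there equals $3$. For each colour, create two scenarios, in which all banks not mentioned are rich.

- In the *floor scenario*, each bank $i$ of that colour has $X_i=a_i^*-A_i$.
- In the *test scenario*, each bank $i$ of that colour and each of its debtors $j$ have
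$$X_i=a_i^*-c_i-\sum_{k\to i}d_{ki}(t_{\sigma(k,i)}),\qquad X_j=t_{\sigma(j,i)}-A_j.$$

The colouring makes these prescriptions consistent. Together with the second wiring condition, it also ensures that all debtors of such a bank $j$ are rich.

Choose $K$ with $K-\lfloor\alpha K\rfloor\ge2C$. Add $\nu$ scenarios with $X=0$, and make every bank rich in any scenarios that remain. By (5.2), $X\ge0$, so $\ell\le0$.

**Best responses.** Let $m_{-i}\in[-2h,2h]^{N-1}$ and let $m_i$ be arbitrary. Rich banks other than $i$ pay in full. In the floor scenario of $i$, we get $a_i=a_i^*+m_i$, so $\psi_i^\omega=0$. In its test scenario, each debtor $j$ has $a_j=t_{\sigma(j,i)}+m_j$, so
$$\psi_i^\omega=c_i-\sum_{j\to i}\theta_{\sigma(j,i)}m_j\le(2n+1)h\le n\delta.$$
In the $\nu$ scenarios with $X=0$, (5.2) gives $\psi_i^\omega\ge n\delta$. In every other scenario, bank $i$ is rich or has assets $t_\sigma+m_i$ with $t_\sigma\ge a_i^*$, so $\psi_i^\omega\le0$. By Lemma 2.2, $\phi_i$ equals the positive part in (5.1) on the box $[-2h,2h]^N$.

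**Localization.** For arbitrary $m$, we have $\psi_i^\omega\ge0$ in the floor scenario of $i$ and in the $\nu$ scenarios with $X=0$. So $\phi\ge0$ everywhere, and an $\varepsilon$-Nash allocation satisfies $m\ge-\varepsilon\mathbf 1$. Since $\phi$ is decreasing,
$$m_i\le\phi_i(-\varepsilon\mathbf 1)+\varepsilon\le h+(n+1)\varepsilon\le2h.$$
Solutions of (5.1) satisfy the same bounds. Both sets therefore lie in the box, where their defining conditions agree. ∎

### 5.2 Proof of the Threshold Theorem

An instance of *Pure-Circuit* consists of variables and gates, each gate involving distinct variables. One must assign a value in $\{0,1,\bot\}$ to each variable so that every gate is satisfied:

- **NOT:** if the input is $b\in\{0,1\}$, the output is $1-b$.
- **NOR:** if both inputs are $0$, the output is $1$; if either is $1$, the output is $0$.
- **PURIFY:** at least one of the two outputs lies in $\{0,1\}$; if the input lies in $\{0,1\}$, both outputs equal it.

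**Proposition 5.4** (Deligkas et al., 2022, Corollary 2.3). *Pure-Circuit is PPAD-complete, even if every variable is the output of exactly one gate and the input of exactly one gate.*

*Proof of Theorem 5.1.* Part 1 follows from Theorem 3.1 and Corollary 3.2.

**Approximation at the threshold.** Multiply all interbank holdings by $1-\eta$, where $\eta\in(0,1)$, and keep the thresholds $a_i^*$. Section 3 uses $\gamma$ only through these thresholds. So Corollary 3.2 computes the Nash allocation of the perturbed system in time polynomial in the input length and $1/\eta$.

The solution of (2.3) moves by at most $\eta\sum_k\bar p_k/(1-\bar\beta)$ in $\ell^1$. Hence each $\psi_i^\omega$, and so each $\phi_i$, moves by at most twice that amount. Since $\bar\beta$ is at most the largest row sum of $\Theta$, choosing $\eta$ of order $\varepsilon/\sum_k\bar p_k$ proves part 2.

**Multiplicity.** From now on, write $\kappa$ for $\kappa(\Theta)\ge1$. Since each $\theta_\sigma<1$, we have $n\ge2$. A *layer* is a set of $n$ banks indexed modulo $n$. To *link* one layer to the next, draw an arc labelled $\sigma$ from bank $t$ of the first to bank $t+\sigma$ of the second, for all $t$ and $\sigma$. Each bank in the second layer then receives total weight $\kappa$ in (5.1).

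Link four layers in a cycle and set $c=h\mathbf 1$. Giving the layers the capital levels $(h,0,h,0)$ solves (5.1) with $\varepsilon=0$, and so does $(0,h,0,h)$. This proves part 3.

**Amplification.** Now let $\kappa>1$. Measure capital in units of $h/2$, so that any $c\in[0,2]^N$ is allowed. The map $F(y)=(1-\kappa y)^+$ has the fixed point $y^*=1/(1+\kappa)$. It multiplies $y-y^*$ by $-\kappa$ until an iterate reaches $0$, after which the iterates alternate between $0$ and $1$.

Put $\theta=\min_\sigma\theta_\sigma$ and $\xi=\theta y^*/12$. Choose an even $T\ge2$ with
$$F^T(y^*+\theta\xi/2)=1,\qquad F^T(y^*-\theta\xi/2)=0.$$
Then choose $\varepsilon>0$, small enough for Lemma 5.3, with $\varepsilon(1+\kappa+\dots+\kappa^T)\le\theta\xi/2$. In a solution of (5.1), say that bank $u$ *reads* $0$ if $m_u\le\xi$, reads $1$ if $m_u\ge1-\xi$, and reads $\bot$ otherwise.

A *comparator* with input bank $u$ and threshold $\tau\in[0,1]$ consists of linked layers $U_0,\dots,U_T$. Bank $\sigma$ of $U_0$ receives an arc labelled $\sigma$ from $u$ and has $c=y^*+\theta_\sigma\tau$. All later banks have $c=1$. One bank of $U_T$ is the output.

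If $m_u\le\tau-\xi$, every bank of $U_0$ has capital at least $y^*+\theta\xi/2$. If $m_u\ge\tau+\xi$, every such bank has capital at most $y^*-\theta\xi/2$. A common lower bound $y$ on one layer gives the upper bound $F(y)+\varepsilon$ on the next. A common upper bound $y$ gives the lower bound $F(y)-\varepsilon$. Since $F$ is $\kappa$-Lipschitz, the accumulated error is at most $\xi$. Therefore
$$m_u\le\tau-\xi\ \Rightarrow\ \text{the output reads }1,\qquad m_u\ge\tau+\xi\ \Rightarrow\ \text{the output reads }0.$$
With one more layer, the two conclusions are exchanged. We call that a *reversed* comparator.

**The gates.** Represent each variable by the output bank of a comparator, as follows.

- *NOT.* Apply a comparator with $\tau=1/2$ to the input.
- *NOR.* Add a bank $u$ with $c_u=1$, receiving arcs labelled $1$ and $2$ from the two inputs. If both read $0$, then $m_u\ge1-3\xi$. If one reads $1$, then $m_u\le1-\theta+3\xi$, because the other has capital at least $-\varepsilon$. Apply a reversed comparator with $\tau=1-\theta/2$ to $u$. It gives the required output since $4\xi\le\theta/2$.
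- *PURIFY.* Let $u$ be the input. For $\sigma=1,2$, add a bank with $c=1$ that receives an arc labelled $\sigma$ from $u$. Apply to it a comparator with $\tau=1-\theta_\sigma\sigma/3$. Since $2\xi\le\theta/6$, output $\sigma$ reads $1$ if $m_u\ge\sigma/3+1/6$ and reads $0$ if $m_u\le\sigma/3-1/6$. Both outputs thus copy an input that reads $0$ or $1$. In any case, output 1 reads $1$ if $m_u\ge1/2$, and output 2 reads $0$ if $m_u\le1/2$.

Each variable feeds only one gate, so the labels at every bank are distinct as required. Within a comparator, arcs join only consecutive layers. A cycle not contained in one comparator must traverse a whole comparator, so it has length greater than three. The graph is therefore a wiring, of size linear in the circuit. By Lemma 5.3, the readings of any $\varepsilon$-Nash allocation solve the circuit. This proves PPAD-hardness.

**Membership in PPAD.** In the formula of Lemma 2.2(1), replace the solution of (2.3) by polynomially many iterates of its contraction. This gives a Lipschitz self-map of $[\ell,\ell+\bar p]$ that is computable in polynomial time and lies within $\varepsilon/2$ of $\phi$. Its $\varepsilon/2$-approximate fixed points are $\varepsilon$-Nash allocations. Finding an approximate fixed point of such a map is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010). ∎

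## 6 Conclusion

For Value-at-Risk tests on equally likely scenarios, the capital game in an Eisenberg-Noe network is computationally equivalent to a two-player zero-sum stochastic game. Under the worst-case test, one player suffices. Seniority changes this because a marginal unit of capital can protect different creditors in different scenarios, and each creditor counts it in its own binding scenario. The index $\kappa$ bounds how many times that unit can be counted. The reduction of Section 5 uses any excess over one as an amplifier.

Two questions remain. We have not treated the expectation, or Average Value-at-Risk at general levels. These tests average over scenarios and may have a different threshold. We also do not know the threshold when $\gamma\le\beta$, where nonnegativity of external assets obstructs the construction of Lemma 5.3.
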